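# Robust pointwise regression under symmetric errors: Gaussian minimax rates for every design and every pattern of missing responses

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the estimation at a point of a regression function lying in a known Hölder ball, of any order $\beta$ and in any dimension $d$. Risks are conditional on the covariates and on the pattern of missing responses, and nothing is assumed about either. The errors are independent and symmetric, and each gives probability at least $\kappa>0$ to a fixed interval. They need no moments, and their laws may change from one observation to the next.

We construct an estimator whose mean squared error is at most a constant times the minimax risk for normal errors on the same design. The constant does not depend on the design, the sample size or the point. The comparison extends to asymmetric contamination of known size and to adaptation over $\beta$.

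Symmetry cannot be replaced by the usual centring conditions. For errors with median zero, a power of the sample size is lost on some designs whenever $d\ge2$ and $\beta>1$. Among bounded odd scores with nonzero slope at the normal law, only the sine defines a local $M$-functional that can be estimated at the Gaussian rate for all $d$, all $\beta$ and all designs, even on small Hölder balls and with nearly normal errors.

*AMS Subject Classification:* Primary 62G35, 62G08; Secondary 62C20.

*Key words and phrases:* Arbitrary Design, Finiteness Principle, Minimax Risk, Missing Responses, Robust Smoothing, Symmetric Errors.

## 1 Introduction

Consider responses $y_i\in\mathbb R$ and covariates $\mathbf x_i\in\mathbb R^d$ related by

$$y_i=m(\mathbf x_i)+\varepsilon_i,\qquad 1\le i\le n,\tag{1}$$

where the errors are conditionally symmetric and $y_i$ is recorded only if an indicator $\delta_i$ equals one. For this model, Boente, González–Manteiga and Pérez–González (2009) introduced simplified and imputed local $M$-smoothers. Their simplified kernel smoother is consistent without moments for the errors or a density for the covariates, so it is both robust and distribution free.

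Their rate of convergence is not distribution free. It requires the design density, the response probability and the conditional distribution function to be Lipschitz. But the statistician does not choose which responses go missing, and the complete cases may leave holes or gather near a surface. We ask whether a robust estimator can be as accurate as the best normal-theory estimator, whatever the complete cases look like.

For normal errors the benchmark is known. On any fixed design, the minimax error at a point is of the order of a modulus of continuity, and a linear estimator attains it (Donoho, 1994). Explicit rates for irregular designs and light-tailed errors are given by Gaïffas (2005), Schmidt-Hieber and Zamolodtchikov (2024) and Zamolodtchikov (2026).

The robust theory is less complete. Tsybakov (1986) studied local polynomial $M$-estimators. Cai and Zhou (2009) obtained Gaussian behaviour from local medians of equispaced data with identically distributed errors. The closest work, by Chichignoud and Lederer (2014), allows heteroscedastic symmetric errors without moments, but uses local polynomials and a design density. Ben-Hamou and Guyader (2023) treat median-of-means versions of local averages. Baraud and Maillard (2025) and Li and Neykov (2026) allow arbitrary designs, but average the loss over the design. Such a loss does not control the error at a covariate whose response is missing. To our knowledge, no estimator for errors without moments has been shown to be pointwise rate optimal on every design when $\beta>1$.

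The difficulty is that, for $\beta>1$, optimal weights on an irregular design have both signs and rely on cancellations. Inserting them in an $M$-equation with score $\psi$ multiplies the $i$th weight, to first order, by $E\psi'(\varepsilon_i)$. These factors are unknown and may vary freely with $i$, so the cancellations are lost.

We prove the following results, conditionally on the covariates and the missing pattern.

1. Suppose that $m$ lies in a known Hölder ball and that the errors are independent and symmetric, with $P(|\varepsilon_i|\le s)\ge\kappa$. Then the Gaussian minimax risk is attainable on every design, up to a factor depending only on $d$, $\beta$, the radius of the ball, $s$ and $\kappa$. The estimator does not use $s$ or $\kappa$.
2. The same statement is false for errors with median zero whenever $d\ge2$ and $\beta>1$.
3. Suppose instead that the errors are nearly normal and satisfy $E\psi(\varepsilon_i)=0$, where $\psi$ is bounded and odd with nonzero slope at the normal law. If $\psi$ is a sine, the statement holds on small balls for all $d$ and $\beta$. For every other such score it fails when $1<\beta<(d-1)/4$.

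The estimator rests on two ideas. First, a dual form of Fefferman's finiteness principle shows that a nearly minimax linear estimator is always a mixture of rules that each use boundedly many responses. Second, products of sines and cosines give all responses within one rule the *same* unknown factor, which preserves the cancellations.

Combining small-subset estimates is familiar from the Theil–Sen estimator (Sen, 1968). A truncated sine score appears in Andrews et al. (1972). The fact that symmetric errors preserve the phase of a characteristic function is used, for instance, by Delaigle and Hall (2016).

Section 2 builds the estimator and Section 3 gives its risk properties. Section 4 examines the role of symmetry, and Section 5 has some final comments. All proofs are in the Appendix.

## 2 Robust Proposal

### 2.1 The Benchmark

All probabilities are conditional on $(\mathbf x_i,\delta_i)$, $1\le i\le n$. We number the complete cases $1,\dots,N$ and call $(\mathbf x_1,\dots,\mathbf x_N)$ the *design*. Repeated points are allowed. The target is $m(\mathbf x)$ at an arbitrary point $\mathbf x\in\mathbb R^d$.

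Let $\beta>0$ and $\ell=\lceil\beta\rceil-1$. For $f:\mathbb R^d\to\mathbb R$, let $\|f\|_\beta$ be the smallest common bound for $|f|$, the absolute values of its partial derivatives up to order $\ell$, and the Hölder constants of exponent $\beta-\ell$ of the derivatives of order $\ell$. Note that $\|f\|_{\beta'}\le2d\|f\|_\beta$ for $\beta'\le\beta$.

To allow asymmetric outliers, fix a nonempty compact convex set $\mathcal A\subset[0,1/2]^N$ of contamination proportions. The main case is $\mathcal A=\{0\}$. For $q\ge1$, define

$$\omega_q=\max\Big\{f(\mathbf x):\ \|f\|_\beta\le1,\ \ \min_{\alpha\in\mathcal A}\sum_{i=1}^N\big(|f(\mathbf x_i)|-\alpha_i\big)_+^2\le q\Big\}.\tag{2}$$

The maximum exists by the Arzelà–Ascoli theorem. It is positive because small constants are admissible. Dividing $f$ by $\sqrt a$ shows that

$$\omega_q\le\omega_{aq}\le\sqrt a\,\omega_q,\qquad a\ge1.\tag{3}$$

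For $\mathcal A=\{0\}$, this is the modulus of Donoho (1994). On a regular grid in a unit cube containing $\mathbf x$, it has the familiar order $(q/N)^{\beta/(2\beta+d)}$ for $q\le N$.

### 2.2 Elemental Rules

A vector $u\in\mathbb R^N$ defines the linear rule $\sum_i u_iy_i$. Write $S(u)=\{i:u_i\ne0\}$ for its support and

$$B(u)=\sup_{\|f\|_\beta\le1}\Big|f(\mathbf x)-\sum_i u_if(\mathbf x_i)\Big|$$

for its maximal bias. The zero vector is allowed.

**Proposition 2.2.1.** *There are $k\in\mathbb N$ and $\gamma\ge1$, depending only on $d$ and $\ell$, with the following property. For every design, $\mathbf x$, $\mathcal A$ and $q\ge1$, there is a probability $\pi$ on finitely many vectors with $|S(u)|\le k$ such that*

$$E_\pi B(u)+\max_{\alpha\in\mathcal A}\sum_i\alpha_iv_i+\sqrt q\,\|v\|_2\le2\gamma\omega_q,\qquad v_i=E_\pi|u_i|.\tag{4}$$

The absolute values in (4) are inside the expectations. Thus the bound uses no cancellation between different rules.

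### 2.3 The Sine Smoother

Assume first that $\|m\|_\beta\le1$. For a ball of radius $L$, apply the construction to $y_i/L$ and multiply the result by $L$.

For integers $q,r\ge1$, take $\pi$ from Proposition 2.2.1. In every rule, set to zero each coordinate $i$ for which $\pi(u_i\ne0)>1/(rq)$. This stops any single response from entering too many rules. Let $E_{q,r}$ denote the average over the resulting mixture, and put

$$W_{q,r}(t)=E_{q,r}\prod_{l\in S(u)}\cos(ty_l),$$

$$U_{q,r}(t)=E_{q,r}\sum_{i\in S(u)}u_i\sin(ty_i)\prod_{l\in S(u)\setminus\{i\}}\cos(ty_l).$$

Empty products equal one. The ratio $U_{q,r}/W_{q,r}$ is a weighted average of the elemental rules applied to $\tan(ty_i)$, and it estimates $\tan(tm(\mathbf x))$.

A suitable frequency $t$ depends on the errors, so we use many. With $T_r=\{j/r^2:1\le j\le r\}$, let

$$I_{q,r}=\Big\{\theta\in[-1,1]:\ |U_{q,r}(t)-\tan(t\theta)W_{q,r}(t)|\le C_0\sqrt r\,\omega_q\ \text{ for all }t\in T_r\Big\}.\tag{5}$$

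The constant $C_0=C_0(d,\ell)$ is given in Lemma A.1. Each $I_{q,r}$ is a closed interval, possibly empty. The intervals

$$I_q=\bigcap_{q'\ge q}\ \bigcap_{r\ge1}I_{q',r}$$

increase with $q$. The *sine smoother* $\widehat m(\mathbf x)$ is the midpoint of the first nonempty $I_q$, or zero if all are empty. This way of combining confidence levels follows Lepski (1990) and Devroye et al. (2016).

The construction uses only the complete cases, $\beta$, $L$ and $\mathcal A$.

## 3 Risk Properties of the Sine Smoother

### 3.1 Upper Bounds

We work under the following assumptions.

**H1.** $\|m\|_\beta\le L$.

**H2.** The errors of the complete cases are independent, and $\varepsilon_i$ has law $(1-\alpha_i)F_i+\alpha_iH_i$. Here $F_i$ is symmetric about zero, $H_i$ is arbitrary and $\alpha\in\mathcal A$.

**H3.** There are $s,\kappa>0$ such that $F_i([-s,s])\ge\kappa$ for every $i$.

**Theorem 3.1.1.** *The following statements hold for every design, every $\mathbf x$ and every integer $q\ge1$.*

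*a) Under **H1** and **H2**, $P(m(\mathbf x)\notin I_q)\le e^{-q}$.*

*b) Under **H1** to **H3**, the length of $I_q$ exceeds $CL\omega_q$ with probability at most $e^{-q}$. Moreover,*

$$P\big(|\widehat m(\mathbf x)-m(\mathbf x)|>CL\omega_q\big)\le2e^{-q},\qquad E\big(\widehat m(\mathbf x)-m(\mathbf x)\big)^2\le C'L^2\omega_1^2.$$

*The constants $C$ and $C'$ depend only on $d$, $\ell$, $\kappa$ and $s/L$.*

**Remark 3.1.1.** Suppose that the triples $(y_i,\mathbf x_i,\delta_i)$ are independent and that the errors are symmetric given the covariates. Then **H2** holds with $\mathcal A=\{0\}$ if responses are missing at random. It also holds if missingness depends on the error only through its absolute value.

If instead $P(\delta=1\mid\mathbf X,Y)\ge(1-\alpha_0)P(\delta=1\mid\mathbf X)$ with $\alpha_0\le1/2$, Bayes' formula gives **H2** with $\alpha_i=\alpha_0$. Thus some nonignorable mechanisms are covered.

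### 3.2 Optimality

The lower bound is a standard two-point argument, combining those of Donoho (1994) and Chen, Gao and Ren (2018).

**Proposition 3.2.1.** *Let $\sigma>0$ and $q\ge1$. For every design, every $\mathbf x$ and every estimator $T$, there are $m$ and errors satisfying **H1** and **H2**, with all $F_i=N(0,\sigma^2)$, such that*

$$P\big(|T-m(\mathbf x)|\ge\tfrac12\min(L,\sigma)\,\omega_q\big)\ge\tfrac14e^{-q/2}.$$

Taking $q=1$ and using Theorem 3.1.1 gives the main conclusion.

**Corollary 3.2.1.** *For every design and point, the maximal mean squared error of the sine smoother under **H1** to **H3** is at most $C(d,\ell,L,s,\kappa)$ times the minimax mean squared error under **H1** and **H2** with all $F_i=N(0,1)$. When $\mathcal A=\{0\}$, the latter is the uncontaminated normal model.*

**Remark 3.2.1.** By (3), the same comparison holds for the $(1-\epsilon)$-quantile of the absolute error, simultaneously for all $\epsilon\le1/10$. The covariates of the incomplete cases are fixed by the conditioning, so the lower bound also covers estimators that impute.

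**Remark 3.2.2.** The comparison constant has to depend on the ratio of $L$ to the noise level. With a single observation at $\mathbf x$, the normal risk is at most $\sigma^2$. If that observation is a symmetric gross outlier with probability one half, the risk is of order $L^2$.

### 3.3 Unknown Smoothness

Whatever adaptation to $\beta$ is possible under normal errors remains possible under symmetric errors, with no additional logarithmic factor.

**Theorem 3.3.1.** *Let $\mathcal A=\{0\}$, and fix a design and a point $\mathbf x$. Let $\mathcal B\subset(0,\infty)$ be compact, and let $\beta\mapsto R_\beta$ be positive and continuous on $\mathcal B$. Suppose that, under independent $N(0,1)$ errors, some estimator $T$ satisfies*

$$E(T-m(\mathbf x))^2\le R_\beta^2\qquad\text{whenever }\beta\in\mathcal B\text{ and }\|m\|_\beta\le1.$$

*Then, given $s$ and $\kappa$, one estimator has mean squared error at most $CR_\beta^2$ for all these $\beta$ and $m$, under **H2** and **H3**. The constant depends only on $d$, $\max\mathcal B$, $s$ and $\kappa$.*

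## 4 The Role of Symmetry

Analyses of local $M$-smoothers typically use symmetry only to obtain $E\psi(\varepsilon_i)=0$. We now show that, for the usual scores, no estimator can attain the bound of Theorem 3.1.1 for all $d$ and $\beta$ from that condition alone. In this section $\mathcal A=\{0\}$, so $\omega_1$ is the order of the Gaussian minimax error.

### 4.1 Local Medians

**Theorem 4.1.1.** *Let $d\ge2$, $\beta>1$ and $L>0$. There are $a,c>0$ and a sequence of designs and points $\mathbf x$, with $N\to\infty$, on which every estimator $T$ satisfies*

$$\sup P\big(|T-m(\mathbf x)|\ge cN^a\omega_1\big)\ge\tfrac14.\tag{6}$$

*The supremum is over **H1** and over independent errors with median zero whose densities are at most $1$ everywhere and at least $1/30$ on $[-1,1]$.*

### 4.2 Local $M$-Functionals

The obstruction persists for smooth and nearly normal errors. Let $\phi$ be the standard normal density, and consider the following condition on the score.

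**A1.** $\psi$ is measurable, bounded and odd, and $\int y\psi(y)\phi(y)\,dy\ne0$.

Let $\mathcal F_\psi(\varrho)$ be the set of infinitely differentiable densities $f$ such that

$$\int\psi f=0,\qquad \int|f^{(j)}-\phi^{(j)}|\le\varrho\quad\text{for }j=0,1,2,3.$$

For small $\varrho$, the function $b\mapsto E\psi(\varepsilon-b)$ has slope bounded away from zero near the origin, uniformly over this class. The local $M$-functional is therefore well identified near $m$.

**Theorem 4.2.1.** *Assume **A1** and **H1**, and let the errors be independent with densities in $\mathcal F_\psi(\varrho)$.*

*a) Suppose that $\psi(y)=A\sin(ty)$ almost everywhere, with $t>0$, $L\le1/t$ and $\varrho\le e^{-t^2/2}/2$. Then, for all $d$ and $\beta$, every design and point admit an estimator with maximal mean squared error at most $C(d,\ell,t)\,\omega_1^2$.*

*b) Suppose that $\psi$ is not almost everywhere of the form $A\sin(ty)$, and let $1<\beta<(d-1)/4$. Then, for all $L,\varrho>0$, there are $a,c>0$ and a sequence of designs and points, with $N\to\infty$, on which every estimator satisfies (6), the supremum being over the present model.*

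Part b) covers the sign, Huber and bisquare scores, and also the truncated sine.

Both counterexamples embed an incidental-parameter problem of the Neyman and Scott (1948) type in a Hölder ball. The weakness of quantile restrictions in such problems is known for panel data (Rosen, 2012). The random-sign mixture used for the median resembles those in Lepski, Nemirovski and Spokoiny (1999).

## 5 Concluding Remarks

Under **H1** to **H3** with symmetric errors, heavy tails and arbitrary heteroscedasticity cost only a constant factor in conditional pointwise risk, whichever responses are missing. Symmetry has a real role in this conclusion. It centres every sine score at once, and no other score satisfying **A1** gives the same guarantee in all dimensions and orders.

The constants are large, since the bound we use for $k$ is $2^{\binom{d+\ell}{d}}$. We make no claim about the computational or numerical performance of the sine smoother. We also leave open which smooth scores attain the Gaussian rate when $\beta\ge(d-1)/4$.

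## A Appendix: Proofs

We use the following theorem of Fefferman (2005a, 2005b), in the form given in Theorems 1.1 and 1.2 of Shvartsman (2008). Replacing the norm there by our equivalent one only changes $\gamma$.

**Finiteness principle.** *There are $k$ and $\gamma\ge1$, depending only on $d$ and $\ell$, such that the following holds. Let $D\subset\mathbb R^d$ be finite, $\varphi:D\to\mathbb R$ and $\xi:D\to[0,\infty)$. Suppose that, for every $D'\subset D$ with at most $k$ points, some $f$ satisfies $\|f\|_\beta\le1$ and $|f-\varphi|\le\xi$ on $D'$. Then some $f$ satisfies $\|f\|_\beta\le\gamma$ and $|f-\varphi|\le\gamma\xi$ on $D$.*

For $\ell=0$ this is elementary, with $k=2$ and $\gamma=1$: truncate the function $\min_{\mathbf z\in D}\{\varphi(\mathbf z)+\xi(\mathbf z)+|\cdot-\mathbf z|^\beta\}$ to $[-1,1]$.

PROOF OF PROPOSITION 2.2.1. The set

$$\Xi=\mathcal A+\{w\in[0,\infty)^N:\|w\|_2\le\sqrt q\}$$

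is compact and convex. Fix $\xi\in\Xi$. For $S\subset\{1,\dots,N\}$, put

$$\rho_S=\max\{f(\mathbf x):\|f\|_\beta\le1,\ |f(\mathbf x_i)|\le\xi_i\text{ for }i\in S\}.$$

For $u$ supported in $S$,

$$B(u)+\sum_i\xi_i|u_i|=\max_{\|f\|_\beta\le1,\ |z_i|\le\xi_i}\Big\{f(\mathbf x)-\sum_{i\in S}u_i\big(f(\mathbf x_i)-z_i\big)\Big\}.$$

The maximum involves finitely many values of $f$, which range over a compact convex set. The minimax theorem therefore gives

$$\inf_{S(u)\subset S}\Big\{B(u)+\sum_i\xi_i|u_i|\Big\}=\rho_S.\tag{A.1}$$

Let $\rho=\min_{|S|\le k}\rho_S$ and $D=\{\mathbf x,\mathbf x_1,\dots,\mathbf x_N\}$. At $\mathbf x$, prescribe the value $\rho$ with tolerance zero. At every other $\mathbf z\in D$, prescribe the value zero with tolerance $\min\{\xi_i:\mathbf x_i=\mathbf z\}$. On any $k$ points, these requirements are met by a maximizer for a suitable $\rho_S$, multiplied by a number in $[0,1]$.

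The finiteness principle yields $f$ with

$$\|f\|_\beta\le\gamma,\qquad f(\mathbf x)=\rho,\qquad |f(\mathbf x_i)|\le\gamma\xi_i\ \text{ for all }i.$$

If $\mathbf x_i=\mathbf x$, the last inequality follows from $\rho\le\rho_{\{i\}}\le\xi_i$. Hence $f/\gamma$ is admissible in (2), and $\rho\le\gamma\omega_q$.

By (A.1), each $\xi\in\Xi$ admits a vector $u$ with $|S(u)|\le k$ and

$$B(u)+\sum_i\xi_i|u_i|<2\gamma\omega_q.$$

This inequality persists near $\xi$. By compactness, finitely many vectors serve for all of $\Xi$. A second use of the minimax theorem gives a probability $\pi$ on these vectors such that

$$E_\pi B(u)+\max_{\xi\in\Xi}\sum_i\xi_iv_i\le2\gamma\omega_q.$$

Since $v\ge0$, this is (4). □

We next record the effect of the pruning in Section 2.3. Since $\sum_i\pi(u_i\ne0)\le k$, at most $krq$ coordinates are set to zero. Since $|f|\le\|f\|_\beta$, the mean bias increases by at most the sum of the corresponding $v_i$, which is at most $\sqrt{krq}\,\|v\|_2$. Writing $\pi_i=E_{q,r}\mathbf 1\{u_i\ne0\}$, we obtain

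$$E_{q,r}B(u)\le2\gamma(1+\sqrt{kr})\,\omega_q,\qquad E_{q,r}|u_i|\le v_i,\qquad \sum_i\pi_i^2\le\frac{k}{rq}.\tag{A.2}$$

**Lemma A.1.** *There is $C_0=C_0(d,\ell)$ with the following property. Let $\|m\|_\beta\le1$ and $0<t\le1$. Suppose that the errors are independent and that $|E\sin(t\varepsilon_i)|\le\alpha_i$ for some $\alpha\in\mathcal A$. Then*

$$P\Big(|U_{q,r}(t)-\tan(tm(\mathbf x))W_{q,r}(t)|>C_0\sqrt r\,\omega_q\Big)\le2e^{-3rq}.$$

PROOF. Put $g=\tan(tm)$. As $|tm|\le1<\pi/2$, the chain and product rules give $\|g\|_\beta\le C_1(d,\ell)$. Let $c_i=\cos(ty_i)$ and

$$e_i=\sin(ty_i)-g(\mathbf x_i)c_i=\frac{\sin(t\varepsilon_i)}{\cos(tm(\mathbf x_i))}.$$

Then $|e_i|\le2$ and $|Ee_i|\le2\alpha_i$. Define

$$G_i=E_{q,r}\Big[u_i\prod_{l\in S(u)\setminus\{i\}}c_l\Big],$$

so that $|G_i|\le v_i$. Substituting $\sin(ty_i)=e_i+g(\mathbf x_i)c_i$ gives

$$U_{q,r}-g(\mathbf x)W_{q,r}=E_{q,r}\Big[\Big\{\sum_iu_ig(\mathbf x_i)-g(\mathbf x)\Big\}\prod_{l\in S(u)}c_l\Big]+\sum_i(Ee_i)G_i+Q,$$

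where $Q=\sum_i(e_i-Ee_i)G_i$. By (A.2) and (4), the first two terms are at most $2\gamma C_1(1+\sqrt{kr})\omega_q$ and $4\gamma\omega_q$ in absolute value.

We bound $Q$ by decoupling with a random partition, a standard device (see de la Peña and Giné, 1999). Let $J$ contain each index with probability $1/2$, independently of the other indices and of the data. Put

$$G_i^J=E_{q,r}\Big[2^{|S(u)|}\,\mathbf 1\{S(u)\cap J=\{i\}\}\,u_i\prod_{l\in S(u)\setminus\{i\}}c_l\Big].$$

Averaging $G_i^J$ over $J$ gives $G_i$. Also, $G_i^J$ vanishes for $i\notin J$, depends only on the responses outside $J$, and satisfies $|G_i^J|\le2^kv_i$.

Given $J$ and the responses outside $J$, the sum $\sum_i(e_i-Ee_i)G_i^J$ has independent centred terms. Jensen's inequality and Hoeffding's lemma yield

$$Ee^{\lambda Q}\le\exp\big(2\lambda^24^k\|v\|_2^2\big),\qquad\lambda\in\mathbb R.$$

Hence $|Q|\le2^k\sqrt{24rq}\,\|v\|_2$ with probability at least $1-2e^{-3rq}$. By (4), the lemma holds with

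$$C_0=2\gamma\{C_1(1+\sqrt k)+2+5\cdot2^k\}.\qquad\square$$

PROOF OF THEOREM 3.1.1. After dividing the responses by $L$, we may assume that $L=1$.

a) Under **H2**, $|E\sin(t\varepsilon_i)|\le\alpha_i$ for every $t$. Lemma A.1 and a union bound give

$$P(m(\mathbf x)\notin I_q)\le\sum_{q'\ge q}\sum_{r\ge1}2re^{-3rq'}\le3e^{-3q}\le e^{-q}.$$

b) Put $\kappa_1=(\kappa/2)^k$, and let $r$ be the smallest integer with

$$r\ge\max\{k(s+1),\ 8k/\kappa_1^2\}.$$

Consider the proportion of rules whose responses are all moderate,

$$Z=E_{q,r}\mathbf 1\{|y_l|\le s+1\text{ for all }l\in S(u)\}.$$

Each event $\{|y_l|\le s+1\}$ has probability at least $\kappa/2$, so $EZ\ge\kappa_1$. Changing $y_i$ changes $Z$ by at most $\pi_i$. The bounded differences inequality and (A.2) give

$$P(Z<\kappa_1/2)\le\exp\{-\kappa_1^2rq/(2k)\}\le e^{-q}.$$

We show that some frequency gives a large denominator when $Z\ge\kappa_1/2$. The Fejér kernel

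$$K_r(z)=\sum_{|j|<r}(1-|j|/r)\cos(jz)$$

is nonnegative, and it is at least $r/2$ for $|z|\le1/r$. The product $\prod_{l\in S}\cos(ty_l)$ is the average of $\cos(t\sum_{l\in S}\pm y_l)$ over all choices of signs. For a rule counted by $Z$, each such sum satisfies $|r^{-2}\sum\pm y_l|\le1/r$. Therefore

$$\sum_{|j|<r}(1-|j|/r)\,W_{q,r}(j/r^2)\ge\frac{rZ}{2}\ge\frac{r\kappa_1}{4}.$$

The term $j=0$ equals $1\le r\kappa_1/8$. The remaining weights sum to $r-1$, and $W_{q,r}$ is even. Hence $W_{q,r}(t)\ge\kappa_1/8$ for some $t\in T_r$.

The derivative of $\theta\mapsto\tan(t\theta)$ is at least $t\ge r^{-2}$. By (5), the length of $I_q\subset I_{q,r}$ is then at most $C\omega_q$, where $C=16C_0r^{5/2}/\kappa_1$.

If $m(\mathbf x)\in I_q$, then also $\widehat m(\mathbf x)\in I_q$, because the intervals are nested. This proves the deviation bound. By (3),

$$P\big(|\widehat m(\mathbf x)-m(\mathbf x)|^2>C^2q\,\omega_1^2\big)\le2e^{-q}$$

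for every integer $q\ge1$. Summing over $q$ gives the bound on the mean squared error. □

PROOF OF PROPOSITION 3.2.1. Let $f$ and $\alpha$ attain (2). Write $f(\mathbf x_i)=a_i+b_i$ with $|a_i|\le\alpha_i$ and $\sum_ib_i^2\le q$. Put $c=\min(L,\sigma)$, and compare $m_0=0$ with $m_1=cf$.

The total variation distance between $N(0,\sigma^2)$ and $N(ca_i,\sigma^2)$ is at most $\alpha_i$. Thus $(1-\alpha_i)$ times the maximum of their densities has integral at most one. It follows that there are laws $H_i'$ and $H_i''$ with

$$(1-\alpha_i)N(0,\sigma^2)+\alpha_iH_i'=(1-\alpha_i)N(ca_i,\sigma^2)+\alpha_iH_i''.$$

Give $y_i$ this law under $m_0$. Under $m_1$, give it the law $(1-\alpha_i)N(ca_i+cb_i,\sigma^2)+\alpha_iH_i''$. Both models satisfy **H1** and **H2**.

By convexity, the Kullback–Leibler divergence between the two samples is at most $\sum_ic^2b_i^2/(2\sigma^2)\le q/2$. The two error probabilities of any test therefore sum to at least $e^{-q/2}/2$ (Tsybakov, 2009, Lemma 2.6). Apply this to the test that compares $T$ with $c\omega_q/2$. □

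PROOF OF THEOREM 3.3.1. Put $R_*=\min_{\mathcal B}R_\beta$. For integers $j\ge0$, let

$$\beta_j=\min\{\beta\in\mathcal B:R_\beta\le2^jR_*\}.$$

We first argue as in Brown and Low (1996). Suppose that $\|f\|_{\beta_j}\le1$ and $\sum_if(\mathbf x_i)^2\le j+1$. Under normal errors and $m=0$, we have $E_0T^2\le R_*^2$, and the likelihood ratio of $f$ has second moment at most $e^{j+1}$. The Cauchy–Schwarz inequality gives

$$f(\mathbf x)\le|E_fT|+R_{\beta_j}\le e^{(j+1)/2}R_*+2^jR_*\le3\cdot2^jR_*.$$

By (3), the modulus for the exponent $\beta_j$ at level $q=2(j+1)$ is at most $5\cdot2^jR_*$.

Let $\widehat m_j$ be the sine smoother for exponent $\beta_j$ and radius $2d$. By Theorem 3.1.1, there is $C_2=C_2(d,\max\mathcal B,s,\kappa)$ such that

$$J_j=[\widehat m_j-C_22^jR_*,\ \widehat m_j+C_22^jR_*]$$

misses $m(\mathbf x)$ with probability at most $2e^{-2(j+1)}$ whenever $\|m\|_\beta\le1$ and $\beta\ge\beta_j$. Take as estimator the midpoint of the first nonempty intersection $\bigcap_{j'\ge j}J_{j'}$, or zero if there is none.

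Fix $\beta\in\mathcal B$ and $\|m\|_\beta\le1$. Let $j_0$ be the first index with $R_\beta\le2^{j_0}R_*$. Then $2^{j_0}R_*\le2R_\beta$, and $\beta_j\le\beta$ for $j\ge j_0$. Let $\iota$ be the first $j\ge j_0$ such that every $J_{j'}$ with $j'\ge j$ contains $m(\mathbf x)$. It is finite almost surely by the Borel–Cantelli lemma.

The estimation error is at most $2C_22^\iota R_*$. For $j\ge j_0$, we have $P(\iota=j+1)\le2e^{-2(j+1)}$. Hence

$$E4^\iota\le4^{j_0}+2\sum_{j\ge0}(4/e^2)^{j+1}\le4\cdot4^{j_0},$$

which proves the theorem. □

The two counterexamples share one geometry. Let $0<h\le z\le1/2$ and $0<\eta\le h/4$. Take points $\mathbf p_1,\dots,\mathbf p_K\in[0,z^2]^{d-1}$ at mutual distances at least $h$. The *paired design* has $M$ observations at each of the points $(\mathbf p_j,\eta)$ and $(\mathbf p_j,-\eta)$. The target point is $\mathbf x=(\mathbf 0,z)$. Write $\beta_*=\min(\beta,2)$.

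**Lemma A.2.** *Let $d\ge2$, $\beta>1$ and $\mathcal A=\{0\}$. There are $C,c_0>0$, depending only on $d$ and $\beta$, such that the paired design has the following properties.*

*a) $\omega_1\le C\big\{z^{\beta_*}+z/(\eta\sqrt{KM})\big\}$.*

*b) If $|b_j|\le c_0Lh^\beta$ for all $j$ and $|\theta|\le c_0L$, then some $m$ with $\|m\|_\beta\le L$ satisfies*

$$m(\mathbf p_j,\pm\eta)=b_j\pm\theta\eta,\qquad m(\mathbf x)=\theta z.$$

PROOF. a) Let $f$ be admissible for $\omega_1$. For some $j$, both values $|f(\mathbf p_j,\pm\eta)|$ are at most $(KM)^{-1/2}$. By the mean value theorem, $|\partial_df|\le(\eta\sqrt{KM})^{-1}$ somewhere between these two points.

The function $\partial_df$ is Hölder of exponent $\beta_*-1$ with constant at most $d$. Integrating it from $(\mathbf p_j,\eta)$ to $(\mathbf p_j,z)$ gives the stated bound for $|f(\mathbf p_j,z)|$. Finally, $|f(\mathbf x)-f(\mathbf p_j,z)|\le dz^2$.

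b) Fix smooth compactly supported functions $\chi_0$ and $\chi$. Let $\chi_0=1$ on $[-1,1]^d$. Let $\chi=1$ on the ball of radius $1/4$, with support in the open ball of radius $1/2$. Take

$$m(\mathbf y)=\theta y_d\,\chi_0(\mathbf y)+\sum_jb_j\,\chi\Big(\frac{\mathbf y-(\mathbf p_j,0)}{h}\Big).$$

The bumps have disjoint supports and vanish at $\mathbf x$. Thus $m$ has the required values, and $\|m\|_\beta\le C(|\theta|+h^{-\beta}\max_j|b_j|)$. □

PROOF OF THEOREM 4.1.1. For an integer $\nu\ge2$, use the paired design with

$$z=\nu^{-1},\qquad K=\nu^4,\qquad h=\nu^{-6},\qquad\eta=h^\beta/4,\qquad M=\lfloor\nu^{12\beta-2}/2\rfloor.$$

Place the $\mathbf p_j$ at spacing $h$ on a coordinate axis. Then $\eta^2KM\ge\nu^2/64$, so Lemma A.2 gives $\omega_1\le Cz^{\beta_*}$. Also $N=2KM\asymp\nu^{12\beta+2}$.

Put $c_1=\min(1,c_0L/2)$, $\Delta=c_1h^\beta$ and $\Gamma_\pm(v)=v\pm|v|/2$. Generate each response at $(\mathbf p_j,\pm\eta)$ as $\Gamma_\pm(V)$, where the variables $V$ are independent and $N(\zeta_j\Delta,1)$.

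The maps $\Gamma_\pm$ are increasing, with slopes in $[1/2,3/2]$. Each response therefore has median $\Gamma_\pm(\zeta_j\Delta)$. After centring at this median, its density is at most $2\phi(0)<1$, and it is at least $\frac23\phi(2)>1/30$ on $[-1,1]$.

Compare two hypotheses.

- Under the first, all $\zeta_j$ are zero, and we take $m=0$.
- Under the second, the $\zeta_j$ are independent fair signs. The medians are $\zeta_j\Delta\pm\Delta/2$. Lemma A.2 b), with $\theta=2c_1$, realizes them by an admissible $m$ with $m(\mathbf x)=2c_1z$.

The responses are fixed bijective functions of the variables $V$. Since $2M\Delta^2\le K^{-1/2}$, the chi-square divergence of the second law from the first satisfies

$$1+\chi^2=\cosh(2M\Delta^2)^K\le e^{1/2}.$$

The total variation distance is thus less than $1/2$. Every estimator consequently has error at least $c_1z$ with probability at least $1/4$ under some admissible model. Since $z/\omega_1\ge c\nu^{\beta_*-1}$, (6) holds with $a=(\beta_*-1)/(12\beta+2)$. □

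PROOF OF THEOREM 4.2.1. a) Multiply the responses by $t$. We may then assume that

$$\|m\|_\beta\le1,\qquad E\sin\varepsilon_i=0,\qquad E\cos\varepsilon_i\ge\kappa:=e^{-t^2/2}/2.$$

Use the construction of Section 2.3 with every $T_r$ replaced by $\{1\}$. Lemma A.1 gives the same coverage bound as before.

We have $E\cos y_i=\cos(m(\mathbf x_i))E\cos\varepsilon_i\ge\kappa/2$. Hence $EW_{q,r}(1)\ge\kappa_1=(\kappa/2)^k$. Changing $y_i$ changes $W_{q,r}(1)$ by at most $2\pi_i$. For $r=\lceil8k/\kappa_1^2\rceil$, the bounded differences inequality and (A.2) give

$$P\big(W_{q,r}(1)<\kappa_1/2\big)\le e^{-q}.$$

The bounds on the length and on the risk now follow as in the proof of Theorem 3.1.1.

b) We construct two priors with opposite values of $m(\mathbf x)$ under which the data have exactly the same law.

*Step 1: a family of densities.* Consider the functionals $g\mapsto\int\psi g$ and $g\mapsto\int\psi g''$ on smooth, odd, compactly supported functions. We claim that they are linearly independent.

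Both vanish on even test functions, since $\psi$ is odd. As $\psi$ is not almost everywhere zero, a linear dependence would give $\psi''=c\psi$ in the sense of distributions. The bounded, odd, nonzero solutions of such equations are the functions $A\sin(ty)$, which are excluded. This proves the claim.

We can therefore choose odd test functions $g_1,g_2$ with

$$\int\psi g_1=\int\psi g_2''=1,\qquad\int\psi g_1''=\int\psi g_2=0.$$

Let $g_0=\phi$, $\lambda_j(b)=\int\psi(y)g_j(y+b)\,dy$ and $\boldsymbol\lambda=(\lambda_0,\lambda_1,\lambda_2)$. This curve is smooth. By parity,

$$\boldsymbol\lambda(0)=(0,1,0),\qquad\boldsymbol\lambda'(0)=(\lambda_0'(0),0,0),\qquad\boldsymbol\lambda''(0)=(0,0,1).\tag{A.3}$$

By **A1**, $\lambda_0'(0)\ne0$, so these three vectors form a basis.

For small $b$ and $\zeta$, define

$$\mathbf w(b,\zeta)=\Big(1,\ -\frac{\lambda_0(b)+\zeta\lambda_2(b)}{\lambda_1(b)},\ \zeta\Big),\qquad f_{b,\zeta}=\mathbf w(b,\zeta)\cdot(g_0,g_1,g_2).$$

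Then $\mathbf w(b,\zeta)\cdot\boldsymbol\lambda(b)=0$, which says that $\int\psi(y-b)f_{b,\zeta}(y)\,dy=0$.

The functions $g_1,g_2$ are compactly supported and integrate to zero. We can thus fix $b_0,\zeta_0>0$ such that, for $|b|\le b_0$ and $|\zeta|\le\zeta_0$, we have $\lambda_1(b)\in[1/2,2]$ and $f_{b,\zeta}(\cdot+b)\in\mathcal F_\psi(\varrho)$. In other words, $f_{b,\zeta}$ is an admissible response density when the regression value is $b$.

*Step 2: an exchangeable pair with unequal regression values.* The vectors $\mathbf w(b,\zeta)$ and $\mathbf w(b,-\zeta)$ are both orthogonal to $\boldsymbol\lambda(b)$. The second coordinate of their cross product is $2\zeta$, so that product equals $2\zeta\boldsymbol\lambda(b)/\lambda_1(b)$. By smoothness, uniformly for small $b$ and $\tau\ge0$,

$$\mathbf c_\tau(b,\zeta):=\mathbf w(b+\tau,\zeta)\times\mathbf w(b-\tau,-\zeta)=\frac{2\zeta\boldsymbol\lambda(b)}{\lambda_1(b)}+O(\tau).\tag{A.4}$$

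As $\Delta\to0$, the vectors

$$\boldsymbol\lambda(0),\qquad\frac{\boldsymbol\lambda(\Delta)-\boldsymbol\lambda(-\Delta)}{2\Delta},\qquad\frac{\boldsymbol\lambda(\Delta)-2\boldsymbol\lambda(0)+\boldsymbol\lambda(-\Delta)}{\Delta^2}$$

converge to the basis (A.3). Hence there is $c>0$ such that, for small $\Delta$ and every unit vector $\mathbf e$,

$$\max_{b\in\{-\Delta,0,\Delta\}}|\mathbf e\cdot\boldsymbol\lambda(b)|\ge c\Delta^2.$$

Consider the six vectors $\mathbf c_\tau(b,\zeta)$ with $b\in\{-\Delta,0,\Delta\}$ and $\zeta=\pm\zeta_0$. By (A.4), there is $c_2>0$ such that, for $\tau\le c_2\Delta^2$, every unit vector has a positive inner product with one of them. The origin therefore belongs to their convex hull.

It follows that some law $\Pi$ on the six pairs $(b,\zeta)$ satisfies $E_\Pi\mathbf c_\tau=0$. Equivalently, the matrix

$$E_\Pi\big[\mathbf w(b+\tau,\zeta)\,\mathbf w(b-\tau,-\zeta)^{\mathrm T}\big]$$

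is symmetric. Consequently,

$$E_\Pi\big[f_{b+\tau,\zeta}(y)\,f_{b-\tau,-\zeta}(y')\big]\quad\text{is symmetric in }(y,y').\tag{A.5}$$

*Step 3: the design.* Since $d-1>4\beta$, we can fix an integer $R$ with

$$R\{(d-1)/2-2\beta\}\ge4\beta+1.$$

For a large integer $\nu$, use the paired design with

$$z=\nu^{-1},\qquad h=\nu^{-2-R},\qquad K=\nu^{R(d-1)},\qquad\eta=h^{2\beta},\qquad M=1,$$

where the $\mathbf p_j$ form a grid of spacing $h$. Then $\eta\sqrt K\ge\nu$, and Lemma A.2 gives $\omega_1\le Cz^{\beta_*}$. Put

$$\Delta=c_0Lh^\beta,\qquad\theta=\min\{c_0L,\ c_2(c_0L)^2\},\qquad\tau=\theta\eta.$$

Then $\tau\le c_2\Delta^2$, so Step 2 applies for large $\nu$.

Draw $(b_j,\zeta_j)$ independently from $\Pi$. Under the first prior, give the responses at $(\mathbf p_j,\eta)$ and $(\mathbf p_j,-\eta)$ the densities $f_{b_j+\tau,\zeta_j}$ and $f_{b_j-\tau,-\zeta_j}$, respectively. Under the second prior, exchange the two densities.

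By Step 1 and Lemma A.2 b), both priors are supported on admissible models. The target equals $\theta z$ under the first and $-\theta z$ under the second. By (A.5), the data have the same law under both.

Every estimator therefore has error at least $\theta z$ with probability at least $1/2$ under some admissible model. Since $N=2\nu^{R(d-1)}$ and $z/\omega_1\ge c\nu^{\beta_*-1}$, (6) holds with $a=(\beta_*-1)/\{R(d-1)\}$. □
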